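\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\bC}{\mathbf C}
\newcommand{\bG}{\mathbf G}
\newcommand{\bP}{\mathbf P}
\newcommand{\bU}{\mathbf U}
\newcommand{\bW}{\mathbf W}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\Ic}{\mathcal I_{\mathrm{cone}}}
\newcommand{\dd}{\mathrm d}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[A short route to weighted $p$-radial distributions]{A Short Route to Weighted $p$-radial Distributions\\ and Their Large Deviations}
\author{Claude}
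\date{Autonomous unpublished manuscript}

\begin{abstract}
For $0<p<\infty$, short proofs are given of the theorems of Kaufmann and Th\"ale that represent weighted $p$-radial distributions on $\ell_p^n$-balls and identify the spectra of $p$-radial random matrices. Large deviation principles for the empirical measures are deduced from a single volume estimate, without using the known principles for cone measures. Here the mixing law combines an atom at zero with a gamma law whose shape parameter, divided by the speed, has a finite limit. If this limit is positive, the two weights are assumed to have exponential rates. The rate functions originally stated need correction in part of this range, and the corrected ones are proved.
\end{abstract}

\maketitle

\section{Introduction}

A uniform random point of a convex body containing the origin in its interior splits into a radius and an independent direction. For $\ell_p^n$-balls this leads to the probabilistic representation of Schechtman and Zinn \cite{SZ} and of Rachev and R\"uschendorf \cite{RR}. Barthe, Gu\'edon, Mendelson and Naor \cite{BGMN} extended it to a family of radial distributions indexed by a mixing law $\bW$ on $[0,\infty)$. Kaufmann and Th\"ale \cite{KT} added a homogeneous weight and used it to describe the eigenvalues and singular values of radially distributed points of matrix $p$-balls, extending work of Kabluchko, Prochno and Th\"ale \cite{KPTa,KPTb}. A general theory of radial measures on star bodies, with a representation for non-self-adjoint matrices, was later given by Juhos, Kabluchko and Prochno \cite[Section 5]{JKP}.

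The longest arguments in \cite{KT} concern large deviation principles (LDPs) for empirical measures. They start from the LDPs for cone measures of Kim and Ramanan \cite{KR} and of \cite{KPTb}. These rest on joint LDPs for an empirical measure and its $p$-th moment, which in the matrix case take about twelve pages \cite[Section 4]{KPTb}. A further LDP, for the radius, is obtained in \cite{KT} from the G\"artner--Ellis theorem and asymptotics of Laplace integrals. Direction and radius are then joined by the contraction principle, and the resulting variational problem is solved case by case.

Our proof uses none of these steps. We estimate the weighted volume of the vectors whose empirical measure and moment are nearly prescribed. For matrices the lower bound comes from one explicit box next to an independent sample, and the target measure needs neither truncation nor smoothing. The radial distributions are then compared directly with the uniform one. The LDPs for cone measures, for finite $p$ and in the weak topology, come out as a special case.

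Several ingredients are borrowed. The product decomposition in Section \ref{sec:rep} is the classical polar formula (see \cite{NR}), and the radial computation is a condensed form of that in \cite{BGMN}. The saving there comes from doing it once for every homogeneous measure, after which the matrix theorems require no integration. Deriving an LDP from restricted volumes is a standard method, used recently for Lorentz balls by Matzberger and Prochno \cite{MP}. Regularizing the logarithmic kernel, and moving ordered points by ordered increments, are devices from the proof of the theorem of Ben Arous and Guionnet \cite{BAG}; see \cite[Section 2.6]{AGZ}. That one large coordinate can carry an excess moment is the localization effect studied by Chatterjee \cite{Ch} and Nam \cite{Nam}.

Section \ref{sec:prelim} fixes notation and states the classical results we use. Section \ref{sec:rep} proves the weighted representation \cite[Theorem 3.3]{KT}, and Section \ref{sec:mat} its matrix versions \cite[Theorems 4.1 and 4.4]{KT}. Section \ref{sec:ldp} treats the three LDPs \cite[Theorems 5.3, 6.1 and 6.5]{KT} together. As printed in the arXiv version, to which all our references point, these LDPs are not correct for all parameters. We prove them in corrected form and explain in Remark \ref{rmk:compare} why each change is forced.

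\section{Preliminaries and Notation}\label{sec:prelim}

\subsection{Homogeneous measures and $p$-radial distributions}\label{subsec:hom}
Throughout, $0<p<\infty$, $\bW$ is a Borel probability measure on $[0,\infty)$, and $\bG(b,1)$ is the gamma law with shape $b$ and rate $1$.

Consider a closed cone in a finite-dimensional real vector space, with a continuous, positively homogeneous function $\|\cdot\|$ that is positive away from $0$. Let $\nu$ be a Borel measure on the cone such that, for some $d>0$,
\[
\nu(rA)=r^d\nu(A)\quad(r>0),\qquad 0<\nu(\|x\|\le1)<\infty .
\]
In particular $\nu(\{0\})=0$. The \emph{uniform distribution} $\bU$ is the normalized restriction of $\nu$ to the unit ball. The \emph{cone measure} $\bC$ is the image of $\bU$ under $\theta(x)=x/\|x\|$. With $a=d/p$, the \emph{$p$-radial distribution} is
\begin{equation}\label{eq:P}
\bP_\bW=\bW(\{0\})\,\bC+\psi(\|x\|)\,\bU,\qquad
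\psi(s)=\frac{\int_{(0,\infty)}w^a e^{-ws^p/(1-s^p)}\,\bW(\dd w)}{\Gamma(a+1)\,(1-s^p)^{a+1}}\quad(0\le s<1).
\end{equation}

\subsection{Euclidean $\ell_p^n$-balls}\label{subsec:eucl}
Let $T=\R$ or $T=\R_+=[0,\infty)$. Write $\bU_{n,p}$ and $\bC_{n,p}$ for the measures above when $\nu$ is Lebesgue measure on $T^n$ and $\|x\|=\|x\|_p=(\sum_i|x_i|^p)^{1/p}$. A \emph{weight} of degree $m>-n$ is a measurable function $f\colon T^n\to[0,\infty)$ with $f(rx)=r^mf(x)$ for $r>0$ and $0<\int f\,\dd\bC_{n,p}<\infty$. Let $\bU_{n,p,f}$ and $\bC_{n,p,f}$ be the probability measures proportional to $f\,\bU_{n,p}$ and $f\,\bC_{n,p}$. Inserting them in \eqref{eq:P}, with $a=(n+m)/p$, defines $\bP_{n,p,\bW,f}$.

\subsection{Matrix $p$-balls}
For $\beta=1,2,4$ let $\F_\beta$ be the real numbers, complex numbers or quaternions. Let $\mathscr M_n$ be the space of $n\times n$ matrices over $\F_\beta$ and $\mathscr H_n$ the subspace of self-adjoint matrices. Their real dimensions are $\beta n^2$ and $n+\beta n(n-1)/2$. Write $s(A)$, $s^2(A)$ and, for $A\in\mathscr H_n$, $\lambda(A)$ for the ordered vectors of singular values, squared singular values and eigenvalues. Lebesgue measure and $\|A\|=\|s(A)\|_p$ define, through \eqref{eq:P}, the distributions $\bP^{\mathscr H}_{n,p,\bW,\beta}$ and $\bP^{\mathscr M}_{n,p,\bW,\beta}$ of \cite{KT}. For the latter, the exponent in \cite{KT} has to be read as $a=\beta n^2/p$, as in Remark 4.5 there, for the total mass to be one.

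Let $\sigma$ be a uniform random permutation, and let a subscript $\sigma$ permute the coordinates of a vector. Weyl's integration formulas \cite[Propositions 4.1.1 and 4.1.3]{AGZ} state that $\lambda_\sigma$ and $s^2_\sigma$ carry Lebesgue measure on $\mathscr H_n$ and $\mathscr M_n$ to measures on $\R^n$ and $\R_+^n$ whose densities are proportional to
\[
\Delta_\beta(x)=\prod_{i<j}|x_i-x_j|^\beta
\qquad\text{and}\qquad
\nabla_\beta(x)=\Delta_\beta(x)\prod_ix_i^{\beta/2-1},
\]
respectively. We set $\nabla_\beta=0$ where a coordinate vanishes.

\subsection{Background material from large deviations theory}\label{subsec:ldp}
Let $Q_n$ be finite Borel measures on a compact metric space $K$, and let $v_n\to\infty$. Suppose that $J\colon K\to(-\infty,\infty]$ satisfies
\begin{equation}\label{eq:local}
\inf_{O\ni\mu}\limsup_{n\to\infty}\frac{\log Q_n(O)}{v_n}\le-J(\mu)\le\inf_{O\ni\mu}\liminf_{n\to\infty}\frac{\log Q_n(O)}{v_n}\qquad(\mu\in K),
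\end{equation}
with $O$ ranging over open sets. Then $J$ is lower semicontinuous, and the large deviation bounds hold with speed $v_n$ and rate $J$ \cite[Theorem 4.1.11]{DZ}. The lower bound is immediate and the upper bound follows from a finite cover, so the total mass of $Q_n$ plays no role. In particular, $v_n^{-1}\log Q_n(K)\to-\inf J$.

Let $\mathcal M(T)$ be the space of probability measures on $T$, with a metric for weak convergence. For $q>0$ the moment $m_q(\mu)=\int|x|^q\,\mu(\dd x)$ is lower semicontinuous and $\{m_q\le1\}$ is compact. An LDP on this set is therefore an LDP on $\mathcal M(T)$ with a good rate function, equal to $+\infty$ outside the set.

Let $Y_1,Y_2,\dots$ be independent with law $\rho$. We use two theorems about such a sample. By Sanov's theorem \cite[Theorem 6.2.10]{DZ}, its empirical measures satisfy an LDP with speed $n$ and rate function the relative entropy $H(\cdot\|\rho)$. By Hoeffding's strong law \cite[Section 5.4]{Se}, for symmetric $k\in L^1(\rho\otimes\rho)$ the averages $\binom n2^{-1}\sum_{i<j\le n}k(Y_i,Y_j)$ converge almost surely to $\E k(Y_1,Y_2)$.

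\subsection{Entropy and logarithmic energy}\label{subsec:ent}
If $\mu$ has a finite moment of some positive order, put
\[
h(\mu)=-\int\log\frac{\dd\mu}{\dd x}\,\dd\mu,\qquad \Sigma(\mu)=\iint\log|x-y|\,\mu(\dd x)\mu(\dd y),
\]
with $h(\mu)=-\infty$ if $\mu$ has no density. Both lie in $[-\infty,\infty)$. For $\tau>0$ let $\rho_\tau$ be the law on $\R$ with density $C_\tau^{-1}e^{-\tau|x|^p}$. If $m_p(\mu)<\infty$, then
\begin{equation}\label{eq:H}
0\le H(\mu\|\rho_\tau)=\log C_\tau+\tau m_p(\mu)-h(\mu).
\end{equation}

The following maxima serve only to name an additive constant in the rate functions. Since $m_p(\rho_{1/p})=1$, formula \eqref{eq:H} shows that the maximum of $h$ on $\{m_p\le1\}$ is
\[
h_p=\log\big(2\Gamma(1+\tfrac1p)\big)+\tfrac1p\log(ep).
\]
The maximum of $\Sigma$ on the same set is attained at the symmetric Ullman law and equals
\[
\frac1p\log\kappa_p,\qquad \kappa_p=\frac{\sqrt\pi\,p\,\Gamma(\frac p2)}{2^p\sqrt e\,\Gamma(\frac{p+1}2)};
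\]
see \cite[Proposition 5.3.4]{HP}. Every law on $\R_+$ is the image of a symmetric law under squaring, and this operation doubles $\Sigma$ because $x^2-y^2=(x-y)(x+y)$. So the maximum of $\Sigma$ on $\{\mu\in\mathcal M(\R_+):m_{p/2}(\mu)\le1\}$ is $\frac2p\log\kappa_p$.

\section{Weighted $p$-radial distributions}\label{sec:rep}

Part (ii) of the next theorem is the representation of \cite{KT}, on the ball and on its non-negative part. Part (i) will also be applied to matrices.

\begin{thm}\label{thm:rep}
Let $W$ have law $\bW$ and be independent of $X$.
\begin{itemize}
\item[(i)] In the setting of Section \ref{subsec:hom}, if $X$ has $\nu$-density proportional to $e^{-\|x\|^p}$, then the vector $X/(\|X\|^p+W)^{1/p}$ has law $\bP_\bW$.
\item[(ii)] If $f$ is a weight and $X$ has Lebesgue density proportional to $f(x)e^{-\|x\|_p^p}$ on $T^n$, then $X/(\|X\|_p^p+W)^{1/p}$ has law $\bP_{n,p,\bW,f}$.
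\end{itemize}
\end{thm}

\begin{proof}
Normalize $\nu$ so that the unit ball has mass one. The sector $\{0<\|x\|^p\le t,\ \theta(x)\in A\}$ is the dilate by $t^{1/p}$ of the sector with $t=1$, so its measure is $t^a\bC(A)$. In the coordinates $t=\|x\|^p$ and $\theta$ this says
\begin{equation}\label{eq:product}
\nu=at^{a-1}\dd t\otimes\bC .
\end{equation}
Hence $G=\|X\|^p$ and $\theta(X)$ are independent, with laws $\bG(a,1)$ and $\bC$. The vector in (i) has coordinates $B=G/(G+W)$ and $\theta(X)$. On $\{W=0\}$ we have $B=1$, which gives the first term of $\bP_\bW$. Given $W=w>0$, the density of $B$ on $(0,1)$ is
\[
\frac{\dd}{\dd t}\,\Pro\Big(G\le\frac{wt}{1-t}\Big)=at^{a-1}\cdot\frac{w^ae^{-wt/(1-t)}}{\Gamma(a+1)(1-t)^{a+1}} .
\]
Integration over $w>0$ gives $at^{a-1}\psi(t^{1/p})$, which by \eqref{eq:product} is the second term. This proves (i).

For (ii), multiply \eqref{eq:product} for Lebesgue measure by $f(x)=t^{m/p}f(\theta)$. This shows that $\nu=f\,\dd x$ is proportional to $t^{(n+m)/p-1}\dd t\otimes f\,\bC_{n,p}$. So (i) applies with $d=n+m$, $\bU=\bU_{n,p,f}$ and $\bC=\bC_{n,p,f}$.
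\end{proof}

\begin{example}\label{ex:gamma}
For $\bW=\bG(b,1)$ the integral in \eqref{eq:P} is a gamma integral, and
\[
\psi(t^{1/p})=\frac{\Gamma(a+b)}{\Gamma(a+1)\Gamma(b)}\,(1-t)^{b-1}.
\]
Thus $B$ is beta distributed and $\E(1-B)=b/(a+b)$. The choice $b=1$ gives $\bP_\bW=\bU$.
\end{example}

\section{Eigen- and singular value distributions}\label{sec:mat}

From now on $Z$ is a random vector or matrix as in one of the following three cases.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|ccccc}
\text{case}&\text{law of }Z&x(Z)&T&q&f_n\\\hline
\mathrm{(E)}&\bP_{n,p,\bW,1}&Z&\R&p&1\\
\mathrm{(H)}&\bP^{\mathscr H}_{n,p,\bW,\beta}&\lambda(Z)&\R&p&\Delta_\beta\\
\mathrm{(M)}&\bP^{\mathscr M}_{n,p,\bW,\beta}&s^2(Z)&\R_+&p/2&\nabla_\beta
\end{array}
\]

\begin{thm}\label{thm:mat}
In cases {\rm(H)} and {\rm(M)}, let $\sigma$ be independent of $Z$. Let $X$ have density proportional to $f_n(x)e^{-\|x\|_q^q}$ on $T^n$, and let $W$ have law $\bW$ and be independent of $X$. Then $x_\sigma(Z)$ and $X/(\|X\|_q^q+W)^{1/q}$ both have law $\bP_{n,q,\bW,f_n}$.
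\end{thm}

\begin{proof}
Let $M$ be a random matrix with density proportional to $e^{-\|A\|^p}$, and take $M$, $W$, $\sigma$ independent. By Theorem \ref{thm:rep}(i) we may take $Z=M/(\|M\|^p+W)^{1/p}$. Since $\|A\|^p=\|x(A)\|_q^q$, Weyl's formula allows us to take $X=x_\sigma(M)$. Now $x(rA)=r^{p/q}x(A)$ for $r>0$ gives $x_\sigma(Z)=X/(\|X\|_q^q+W)^{1/q}$, and Theorem \ref{thm:rep}(ii) identifies the law of this vector.
\end{proof}

\section{Application to large deviations: Euclidean and matrix $p$-balls}\label{sec:ldp}

\subsection{LDPs for the empirical measures}
Let $a_n$ be the exponent $a$ belonging to the law of $Z$. It is also the exponent belonging to $\bP_{n,q,\bW,f_n}$. Put $K=\{\mu\in\mathcal M(T):m_q(\mu)\le1\}$. The next table defines a speed $v_n$ and a functional $S$ on $K$. It also lists $\gamma=\lim a_n/v_n$ and, from Section \ref{subsec:ent}, the value $S^*=\max_KS$.
\[
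\renewcommand{\arraystretch}{1.3}
\begin{array}{c|ccccc}
\text{case}&a_n&v_n&\gamma&S&S^*\\\hline
\mathrm{(E)}&n/p&n&1/p&h&h_p\\
\mathrm{(H)}&\big(n+\beta\binom n2\big)/p&n^2&\beta/(2p)&\frac\beta2\Sigma&\gamma\log\kappa_p\\
\mathrm{(M)}&\beta n^2/p&n^2&\beta/p&\frac\beta2\Sigma&\gamma\log\kappa_p
\end{array}
\]
Let $\Ic=S^*-S$ on $K$ and $\Ic=+\infty$ elsewhere. For $y\in T^n$ write $L(y)=\frac1n\sum_i\delta_{y_i}$.

\begin{thm}\label{thm:ldp}
In any of the three cases let $\bW=\vartheta_n\delta_0+(1-\vartheta_n)\bG(\alpha_n,1)$, where $\vartheta_n\in[0,1]$, $\alpha_n>0$ and $\alpha_n/v_n\to\alpha\in[0,\infty)$. Put $\mu_n=L(n^{1/q}x(Z))$.
\begin{itemize}
\item[(i)] If $\alpha=0$, then $(\mu_n)$ satisfies an LDP on $\mathcal M(T)$ with speed $v_n$ and good rate function $\Ic$.
\item[(ii)] Let $\alpha>0$, and suppose that
\[
u_0=-\lim_{n\to\infty}\frac{\log\vartheta_n}{v_n}\qquad\text{and}\qquad u_1=-\lim_{n\to\infty}\frac{\log(1-\vartheta_n)}{v_n}
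\]
exist in $[0,\infty]$. Then the LDP holds with speed $v_n$ and good rate function
\[
\Ic(\mu)+\min\big\{u_0,\ u_1+\varphi(m_q(\mu))\big\},
\]
where $\varphi(t)=\gamma\log\gamma-(\gamma+\alpha)\log(\gamma+\alpha)-\alpha\log\frac{1-t}{\alpha}$ for $t<1$, and $\varphi(t)=+\infty$ for $t\ge1$.
\end{itemize}
\end{thm}

\begin{rmk}\label{rmk:compare}
The theorem differs from the statements in \cite{KT} in two ways.

(a) \emph{Normalizations.} In case (E), the cone rate function is printed there as $H(\mu\|\rho_1)+1-m_p(\mu)$ on $K$. By \eqref{eq:H} this equals $\Ic+1-\frac1p\log(ep)$, whose infimum is positive unless $p=1$. Our $\Ic$ is the rate function of \cite{KR}. In case (M), the moment $m_p$ in \cite[Theorem 6.5]{KT} must be read as $m_{p/2}$.

(b) \emph{The atom.} Put $c=u_1$ if $u_1$ is finite, and $c=0$ otherwise. For $\alpha=0$ the printed rate function is $\Ic+c$. This agrees with (i) if $c=0$. If $c>0$, it has positive infimum and cannot be a rate function.

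For $\alpha>0$ the printed rate function is $\Ic+u_1+\varphi(m_q)$. If $v_n^{-1}\log\vartheta_n\to-\infty$, for instance if $\vartheta_n=0$, then $u_0=\infty$, $u_1=0$, and this agrees with (ii). Otherwise it is wrong. Indeed, it is infinite at a minimizer of $\Ic$, where $m_q=1$. But $Z$ is drawn from the cone measure with probability $\vartheta_n$, so by (i) every neighbourhood of that minimizer has probability at least $\vartheta_ne^{-o(v_n)}$.

Thus, after (a), Theorem \ref{thm:ldp} contains the printed statements whenever they are true.
\end{rmk}

The proof has two steps. We first estimate weighted volumes, which settles the uniform distribution. We then compare the other distributions with the uniform one.

\subsection{A volume estimate}
For Borel sets $A\subset K$ define
\[
V_n(A)=\int_{T^n}\mathbf 1\{L(y)\in A\}\,f_n(y)\,\dd y .
\]
Open sets are taken relative to $K$, and $D_c\mu$ is the image of $\mu$ under $x\mapsto cx$.

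\begin{lemma}\label{lem:vol}
Let $\mu\in K$. Then
\begin{equation}\label{eq:upper}
\inf_{O\ni\mu}\limsup_{n\to\infty}\frac1{v_n}\log V_n(O)\le S(\mu).
\end{equation}
Moreover, for every open $O\ni\mu$, every $r\in[m_q(\mu),1]$ and every $\varepsilon>0$,
\begin{equation}\label{eq:lower}
\liminf_{n\to\infty}\frac1{v_n}\log V_n\big(O\cap\{|m_q-r|<\varepsilon\}\big)\ge S(\mu).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Upper bound, case} (E). Where $L(y)\in K$, the density of $\rho_\tau^{\otimes n}$ is at least $(C_\tau e^\tau)^{-n}$. Apply Sanov's upper bound to closed balls shrinking to $\mu$. With \eqref{eq:H}, it bounds the left side of \eqref{eq:upper} by
\[
\log C_\tau+\tau-H(\mu\|\rho_\tau)\le h(\mu)+\tau .
\]
Let $\tau\downarrow0$.

\smallskip
\emph{Upper bound, cases} (H) \emph{and} (M). Let $\Sigma_\tau(\mu)=\iint\log(\tau+|x-y|)\,\mu(\dd x)\mu(\dd y)$ for $\tau>0$. The integrand is continuous, and the moment bound makes it uniformly integrable, so $\Sigma_\tau$ is continuous on $K$. Separating the diagonal terms gives
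\[
\Delta_\beta(y)\le\tau^{-\beta n/2}\exp\big(\tfrac\beta2n^2\,\Sigma_\tau(L(y))\big).
\]
If $L(y)\in K$, then all $|y_i|\le n^{1/q}$. The remaining factor of $f_n$, which is $1$ or $\prod_iy_i^{\beta/2-1}$, has integral $e^{O(n\log n)}$ over this cube in $T^n$. So the left side of \eqref{eq:upper} is at most $\frac\beta2\Sigma_\tau(\mu)$, which decreases to $S(\mu)$ as $\tau\downarrow0$.

\smallskip
\emph{Lower bound.} We may assume $S(\mu)>-\infty$, and hence $m_q(\mu)>0$. As $c\uparrow1$, we have $D_c\mu\to\mu$ and $S(D_c\mu)=S(\mu)+\gamma q\log c\to S(\mu)$. Replacing $\mu$ by $D_c\mu$, and $r,\varepsilon$ by slightly smaller numbers, we may therefore assume $m_q(\mu)<r<1$. Put $A=O\cap\{|m_q-r|<\varepsilon\}$.

Let $Y_1,Y_2,\dots$ have law $\mu$ and let $U$ be uniform on $[0,1]$, all independent. We put the missing moment into one coordinate:
\[
z=(Y_1,\dots,Y_{n-1},\,b_n+U),\qquad b_n=\big(n(r-m_q(\mu))\big)^{1/q}.
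\]
By the strong law of large numbers, almost surely
\begin{equation}\label{eq:lln}
L(z)\to\mu\qquad\text{and}\qquad m_q(L(z))\to r,
\end{equation}
so that $L(z)\in A$ for large $n$.

In case (E), the vector $z$ has a density $\pi_n$, and $\frac1n\log\pi_n(z)\to-h(\mu)$ almost surely by the same law. Fix $\eta>0$. For large $n$ the set $\{y:L(y)\in A,\ \pi_n(y)\le e^{-n(h(\mu)-\eta)}\}$ contains $z$ with probability at least $\frac12$. Its volume is then at least $\frac12e^{n(h(\mu)-\eta)}$, and \eqref{eq:lower} follows.

In cases (H) and (M), the kernel $\log|x-y|$ is integrable, so Hoeffding's law gives
\[
n^{-2}\log\Delta_\beta(Y_1,\dots,Y_{n-1})\to S(\mu)\quad\text{almost surely}.
\]
Also $|Y_n|^q/n\to0$ almost surely, whence $\max_{i<n}|Y_i|=o(b_n)$. Fix an outcome for which these limits and \eqref{eq:lln} hold. Eventually the last coordinate of $z$ is at distance at least $1$ from the others, so $\Delta_\beta(z)\ge e^{n^2S(\mu)-o(n^2)}$. Relabel the coordinates so that $z_1\le\dots\le z_n$, and consider the box
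\[
Q=\prod_{i=1}^n\Big[z_i+\frac i{n^2},\ z_i+\frac{i+1}{n^2}\Big]\subset T^n .
\]
For $y\in Q$ the shifts $y_i-z_i$ are non-decreasing in $i$. No gap shrinks, and so $\Delta_\beta(y)\ge\Delta_\beta(z)$. The shifts are at most $2/n$, so \eqref{eq:lln} holds with $y$ in place of $z$, uniformly on $Q$. (For the moment, use Minkowski's inequality if $q\ge1$ and subadditivity of $t^q$ if $q<1$.) Hence $L(Q)\subset A$ for large $n$. The box has volume $n^{-2n}$, and in case (M) its points satisfy $n^{-2}\le y_i\le n^{1/q}$. Therefore
\[
V_n(A)\ge\int_Qf_n(y)\,\dd y\ge e^{-O(n\log n)}\Delta_\beta(z)\ge e^{n^2S(\mu)-o(n^2)}.\qedhere
\]
\end{proof}

\subsection{Comparison with the uniform distribution}

\begin{proof}[Proof of Theorem \ref{thm:ldp}]
By Theorem \ref{thm:mat} we may take $\mu_n=L(n^{1/q}x)$, where $x$ has law $\bP_{n,q,\bW,f_n}$. Then $m_q(\mu_n)=\|x\|_q^q\le1$. Let $\cP_n$ be the law of $\mu_n$ on $K$. Let $\cU_n$ and $\cC_n$ be the corresponding laws when $x$ has law $\bU_{n,q,f_n}$ and $\bC_{n,q,f_n}$. We verify \eqref{eq:local} for $\cP_n$ at a fixed $\mu\in K$.

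Since $f_n$ is homogeneous, $\cU_n=V_n/V_n(K)$. Lemma \ref{lem:vol} gives \eqref{eq:local} for $V_n$ with $J=-S$, so $v_n^{-1}\log V_n(K)\to S^*$. Thus \eqref{eq:upper} and \eqref{eq:lower} hold with $\cU_n$ and $-\Ic$ in place of $V_n$ and $S$, and we use them in this form.

By Example \ref{ex:gamma},
\begin{equation}\label{eq:mix}
\cP_n=\vartheta_n\,\cC_n+(1-\vartheta_n)\,\cR_n,\qquad \cR_n=g_n(m_q)\,\cU_n,
\end{equation}
where
\[
g_n(t)=\frac{\alpha_n}{a_n+\alpha_n}\cdot\frac{\Gamma(a_n+\alpha_n+1)}{\Gamma(a_n+1)\Gamma(\alpha_n+1)}\,(1-t)^{\alpha_n-1}\qquad(t<1).
\]
Stirling's formula $\log\Gamma(s+1)=s\log s-s+O(\log(s+2))$, valid uniformly for $s>0$, yields
\begin{align}
\sup_{0\le s\le t}g_n(s)&\le e^{o(v_n)}&&\text{if }\alpha=0,\ 0<t<1,\label{eq:g0}\\
g_n(t)&=e^{-v_n\varphi(t)+o(v_n)}&&\text{if }\alpha>0,\ t<1.\label{eq:g1}
\end{align}

\smallskip
\emph{Case $\alpha=0$.} As in the proof of Theorem \ref{thm:rep}, realize $\cP_n$ and $\cU_n$ with a common direction and independent radii:
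\[
\mu_n=D_{B^{1/q}}\,\xi,\qquad\mu_n'=D_{(B')^{1/q}}\,\xi .
\]
Here $\xi$ has law $\cC_n$, the variables $\xi,B,B'$ are independent, $B=m_q(\mu_n)$ and $B'=m_q(\mu_n')$. By Example \ref{ex:gamma}, $\E(1-B)\le\alpha_n/a_n$ and $\E(1-B')\le1/a_n$. So $B$ and $B'$ tend to $1$ in probability.

Let $O_\delta$ be the open ball of radius $\delta$ about $\mu$. The map $(c,\xi)\mapsto D_c\xi$ is uniformly continuous on the compact set $[0,1]\times K$. Hence there is $t\in(0,1)$, independent of $n$, such that $\mu_n$ and $\mu_n'$ are within distance $\delta$ whenever $B,B'>t$. For large $n$ each of the events $\{B>t\}$ and $\{B'>t\}$ has probability at least $\frac12$. Since $B$ is independent of $\mu_n'$, and $B'$ of $\mu_n$, we get
\[
\cU_n(O_\delta\cap\{m_q>t\})\le2\,\cP_n(O_{2\delta}),\qquad
\cP_n(O_\delta\cap\{m_q>t\})\le2\,\cU_n(O_{2\delta}).
\]
The first inequality and \eqref{eq:lower} with $r=1$ give the lower bound in \eqref{eq:local} for $J=\Ic$. The measure $\cC_n$ lives on $\{m_q=1\}$, so \eqref{eq:mix} and \eqref{eq:g0} give $\cP_n(O_\delta\cap\{m_q\le t\})\le e^{o(v_n)}\cU_n(O_\delta)$. Adding the second inequality gives $\cP_n(O_\delta)\le e^{o(v_n)}\cU_n(O_{2\delta})$, and the upper bound follows from \eqref{eq:upper}. This proves (i). The choice $\vartheta_n=1$ shows that $\cC_n$ also satisfies \eqref{eq:local} with $J=\Ic$.

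\smallskip
\emph{Case $\alpha>0$.} For large $n$ the function $g_n$ is decreasing. If $t<m_q(\mu)$, then all small neighbourhoods $O$ of $\mu$ lie in the open set $\{m_q>t\}$, and
\[
\cR_n(O)\le g_n(t)\,\cU_n(O).
\]
If $m_q(\mu)<t<1$, then every neighbourhood $O$ of $\mu$ satisfies
\[
\cR_n(O)\ge g_n(t)\,\cU_n(O\cap\{m_q<t\}).
\]
Apply \eqref{eq:g1}, together with \eqref{eq:upper} in the first inequality and \eqref{eq:lower} with $r=m_q(\mu)$ in the second. Letting $t\to m_q(\mu)$ gives \eqref{eq:local} for $\cR_n$ with $J=\Ic+\varphi(m_q)$. When $m_q(\mu)=1$, this value is infinite and only the upper bound is needed. Finally, the exponential decay rate of the sum \eqref{eq:mix} is the smaller of the rates of its two terms. This proves (ii).
\end{proof}

\end{document}
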